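\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\fr}[1]{\langle #1\rangle}
\newcommand{\toP}{\stackrel{P}{\to}}
\DeclareMathOperator{\osc}{osc}
\begin{document}

\title[Shapes of the ME plot]{What Shapes Can the Mean Excess Plot Take?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A mean excess plot is judged by its shape, after both ends are trimmed and the axes are fitted to the remaining points. We find every continuous function, random or not, that is a limit in distribution of this picture. The data are iid with a continuous distribution, no moments are assumed, and the plot uses the upper ranks between $\epsilon k_n$ and $k_n$ for one intermediate sequence with $k_{n+1}/k_n\to1$. The limits are lines, concave power arcs, exponential arcs, and time-changed Brownian paths with linear or exponential drift. For each limit other than a line we give necessary and sufficient conditions, and they always place the distribution in a maximal domain of attraction. A line does not. We characterize the distributions that give a line along every intermediate sequence. They include laws in no domain of attraction, and laws whose excess distributions stay away from the whole generalized Pareto family.
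\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Excesses over a high threshold are usually modeled by a generalized Pareto distribution (GPD),
\[
G_{\xi,\beta}(x)=1-(1+\xi x/\beta)_+^{-1/\xi},\qquad x\ge0,
\]
read as $1-e^{-x/\beta}$ when $\xi=0$. The customary check of this model uses the mean excess (ME) function $M(u)=E[X-u\mid X>u]$, which is affine for a GPD with $\xi<1$. Let $X_{(1)}\ge\dots\ge X_{(n)}$ be an ordered iid sample from $F$, let $N(u)$ count the observations above $u$, and put
\[
\hat M(u)=\frac1{N(u)}\int_u^\infty N(y)\,dy .
\]
One plots the points $(X_{(i)},\hat M(X_{(i)}))$ and looks for a line \cite{DS,EKM}. Ghosh and Resnick \cite{GR11} asked whether distributions outside the domains of attraction can also produce one. We study the larger question of which shapes can appear at all, and what each says about $F$.

We take the plot as it is drawn in practice. Large ranks are discarded because they do not belong to the tail, and small ranks because they are too noisy. Each axis is then scaled to fit what is left. For a nonconstant continuous function $f$ on $J=[x_0,x_1]$, define its \emph{frame} by
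\[
\fr{f}_J(x)=\frac{f(x_0+x(x_1-x_0))-\min_Jf}{\max_Jf-\min_Jf},\qquad 0\le x\le1 .
\]
Fix $0<\epsilon<1$, choose $k=k_n$, and set $l=\lceil\epsilon k\rceil$. Let $Y_n$ be the piecewise linear function on $I_n=[X_{(k)},X_{(l)}]$ that joins the points of the plot with $l\le i\le k$. The \emph{picture} is
\[
S_n=\fr{Y_n}_{I_n}\in C[0,1].
\]
It involves no normalizing constants, and its definition is the same for all tails. We call $x\mapsto x$ the \emph{rising line} and $x\mapsto1-x$ the \emph{falling line}.

Our main result, Theorem \ref{thm:types}, is an extremal types theorem for the picture. Suppose $F$ is continuous and $S_n$ converges in distribution in $C[0,1]$ along one sequence with $k_n\to\infty$, $k_n/n\to0$ and $k_{n+1}/k_n\to1$. Then the limit belongs to one of four explicit families. A power arc is equivalent to regular variation of the tail with $\xi>1$. An exponential arc or a Brownian picture forces $F$ into the Gumbel domain and, unless the limit is pure noise, forces second order regular variation too.

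The lines are therefore the only limits that fail to imply a domain of attraction, and Section \ref{sec:lines} shows that both do fail. A rising line still guarantees a GPD approximation, with a shape parameter that may drift with the threshold. A falling line does not guarantee even this. We find exactly which continuous $F$ give a line along every intermediate sequence, the mode of convergence assumed in \cite{GR11}. Along a single sequence, our exact conditions for a line cover only those $F$ that lie in a domain of attraction. Limit sets that are not graphs of continuous functions are not considered.

\subsection{Background}
Write $MDA(\xi)$ for the maximal domain of attraction with index $\xi$. The closest earlier results are these.
\begin{itemize}
\item For $F\in MDA(\xi)$ with $\xi<1$, the suitably normalized ME plot converges to a line as a random closed set. For $\xi>1$, different units on the two axes give a power curve times a stable random variable. A centered limit is also known for $\xi=1$, under a restriction on $k$. See \cite{GR10}.
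\item The converses in \cite{GR11} start from convergence of a normalized mean excess to a constant along every intermediate sequence. They use a moment of order above one, the right endpoint, or a deterministic slowly varying normalization. Their model is Mason's converse for the Hill estimator \cite{Mason}.
\item Gaussian limits for $\hat M-M$ go back to Yang \cite{Yang}. Das and Ghosh \cite{DG13,DG16} obtain fluctuation limits for the upper part of the plot, assuming a domain of attraction and further regularity.
\end{itemize}
The hypotheses in \cite{GR11} prescribe a numerical limit, whereas the picture retains only a shape. Our examples thus do not contradict the theorems there. This loss of information is also the main difficulty. The picture shows neither the slope, nor the height above the horizontal axis, nor the ranks of the points.

Second order regular variation in the form needed here is due to de Haan and Stadtm\"uller \cite{dHS}. Its necessity in a limit theorem has a precedent in work on the Hill estimator \cite{GHRS}. Approximation with a moving shape parameter is known as penultimate approximation \cite{GdH}. That lognormal data can imitate Pareto data in an ME plot has been observed empirically; see \cite{Cirillo}.

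\subsection{Miscellany}
From now on $F$ is continuous, with tail $\bar F$ and right endpoint $x_F$. Then $Y_n$ is almost surely nonconstant once $2\le l<k$. A sequence $k=k_n$ is \emph{intermediate} if $k\to\infty$ and $k/n\to0$, and \emph{regular} if also $k_{n+1}/k_n\to1$. Put
\[
L=\log(1/\epsilon),\qquad r_n=\log(n/k),\qquad e_\rho(t)=\int_0^te^{\rho s}ds .
\]
If $k$ is regular and $\tau_j\to\infty$, the first $n=n_j$ with $r_n\ge\tau_j$ satisfies $r_n-\tau_j\to0$. The same holds for the last $n$ with $r_n\le\tau_j$.

Let $R=-\log\bar F$ and $V(r)=F^{\leftarrow}(1-e^{-r})$, so that $V$ is strictly increasing and $R(V(r))=r$. Write
\[
\Delta_h(r)=V(r+h)-V(r),\qquad a(r)=M(V(r)).
\]
Recall that $F\in MDA(\xi)$ if and only if $(V(r+t)-V(r))/A(r)\to e_\xi(t)$ for all $t$ and some $A>0$. For $\xi>0$ this means $\bar F\in RV_{-1/\xi}$, where $RV_\gamma$ is the class of regularly varying functions of index $\gamma$. For $\xi=0$ the function $M$ is finite, we may take $A=a$, and $a(r+t)/a(r)\to1$ locally uniformly. See \cite{BGT,dHF}. Whenever $EX^+<\infty$ we have the inversion formula \cite{HW}
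\begin{equation}\label{eq:inv}
R(u')-R(u)=\log\frac{M(u')}{M(u)}+\int_u^{u'}\frac{dy}{M(y)},\qquad u<u'<x_F .
\end{equation}

We take $X_i=V(E_i)$ with $E_i$ iid standard exponential. For intermediate $k$, R\'enyi's representation gives $E_{(\lceil ke^{-t}\rceil)}-r_n\toP t$. It also shows that
\begin{equation}\label{eq:ends}
\sqrt k\,\big(E_{(k)}-r_n,\ E_{(l)}-r_n-L\big)
\end{equation}
has a centered nondegenerate bivariate normal limit. Finally, $W$ is a standard Brownian motion and $\osc_Jf=\sup_Jf-\inf_Jf$.

\section{Which pictures are limits?}\label{sec:types}

\begin{theorem}\label{thm:types}
Let $F$ be continuous and $k$ regular. If $S_n\Rightarrow S$ in $C[0,1]$, then $S$ has the law of one of the following:
\begin{enumerate}[\upshape(I)]
\item the rising line or the falling line;
\item a power arc $\fr{x^{1/\xi}}_{[1,\epsilon^{-\xi}]}$ with $\xi>1$;
\item an exponential arc $\fr{\pm e_\rho}_{[0,L]}$ with $\rho<0$;
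\item a Brownian picture $\fr{W(e^x)+\lambda e_\rho(x)}_{[0,L]}$ with $\lambda\in\mathbb R$ and $\rho\le0$.
\end{enumerate}
Each of these occurs for some $F$ and $k$. In case {\upshape(II)} we have $F\in MDA(\xi)$. In cases {\upshape(III)} and {\upshape(IV)} we have $F\in MDA(0)$.
\end{theorem}

The arcs in the list are distinct. Indeed $S'/S''$ is affine with slope $\xi/(1-\xi)$ in case (II), and is the constant $1/(\rho L)$ in case (III).

The proof fills this section. We first show that convergence of the picture, except to the falling line, makes the rescaled quantile functions relatively compact. As $n$ varies, the plotted interval slides along each limit of these functions while the picture stays the same. Few curves allow this, and we are left with a Gumbel case and a Fr\'echet case.

\subsection{Local limits}
Put $u_n(t)=X_{(\lceil ke^{-t}\rceil)}$ and $w_n=X_{(l)}-X_{(k)}$. Let $T_n$ be the mean of the $l-1$ largest observations. The function $B_n(u)=u+Y_n(u)$ is nondecreasing, since its value at $X_{(i)}$ is the mean of the $i-1$ largest observations. For ranks in the plotted range,
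\begin{gather}
B_n(X_{(i)})-B_n(X_{(i+1)})=\hat M(X_{(i)})/i,\label{eq:step}\\
\frac{l-1}{k-1}\,(T_n-X_{(i)})\le\hat M(X_{(i)})\le T_n-X_{(i)}.\label{eq:bounds}
\end{gather}
On $[X_{(i+1)},X_{(i)})$ we have $0\le Y_n-\hat M\le\hat M(X_{(i)})/i$ and $\hat M\ge(1-1/i)\hat M(X_{(i)})$. Hence
\begin{equation}\label{eq:poly}
1\le Y_n/\hat M\le l/(l-1)\quad\text{on }I_n .
\end{equation}

\begin{lemma}\label{lem:flat}
Let $(S_n)$ be tight and $0\le s<t\le L$. Suppose that along a subsequence $u_n(t)-u_n(s)\le\delta_nw_n$ on events $\Omega_n$, where $\delta_n\to0$. Then $(T_n-u_n(s))1_{\Omega_n}=o_P(w_n)$ along that subsequence.
\end{lemma}

\begin{proof}
Write $u=u_n(s)$ and $u'=u_n(t)$. Let $\omega_n$ be the modulus of continuity of $S_n$ at $\delta_n$; tightness gives $\omega_n\toP0$. By \eqref{eq:bounds}, $\osc_{I_n}Y_n\le w_n+T_n-u'$. Summing \eqref{eq:step} and using \eqref{eq:bounds}, we find on $\Omega_n$, for large $n$,
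\[
\tfrac12\epsilon(t-s)(T_n-u')\le B_n(u')-B_n(u)\le\delta_nw_n+\omega_n(w_n+T_n-u').
\]
The claim follows.
\end{proof}

Call $V$ \emph{balanced} if, for every $h>0$, the ratio $\Delta_h(r+h)/\Delta_h(r)$ stays away from $0$ and $\infty$ as $r\to\infty$.

\begin{lemma}\label{lem:bal}
Let $k$ be regular and $S_n\Rightarrow S$. Then $V$ is balanced, or $S$ is almost surely the falling line.
\end{lemma}

\begin{proof}
Let $h<L/4$ and suppose $\Delta_h(\tau_j)=o(\Delta_h(\tau_j+h))$ for some $\tau_j\to\infty$. Choose $n=n_j$ with $0\le r_n-\tau_j\to0$. The event $E_{(k)}\ge r_n$ has probability tending to $1/2$. On it, apart from an event of vanishing probability,
\[
u_n(h/2)-u_n(0)\le\Delta_h(\tau_j),\qquad w_n\ge\Delta_h(\tau_j+h).
\]
Since $T_n-u_n(0)\ge w_n$, this contradicts Lemma \ref{lem:flat}. By iteration,
\begin{equation}\label{eq:upper}
\Delta_{h'}(r)=O(\Delta_h(r))\quad\text{for all }h,h'>0 .
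\end{equation}

If $V$ is not balanced, then $\Delta_h(r-h)=O(\Delta_h(r))$ must fail for some $h$. This bound for $h/m$ would imply it for $h$, so it fails for arbitrarily small $h$. Fix such an $h<L/4$. By \eqref{eq:upper} there are $\tau_j\to\infty$ with $\Delta_L(\tau_j)=o(\Delta_h(\tau_j-h))$. Choose $n=n_j$ with $r_n-\tau_j\to-2h$. With probability tending to one,
\[
u_n(L)-u_n(3h)\le\Delta_L(\tau_j),\qquad w_n\ge\Delta_h(\tau_j-h).
\]
Lemma \ref{lem:flat} gives $T_n-u_n(3h)=o_P(w_n)$. By \eqref{eq:step} and \eqref{eq:bounds}, the total increase of $B_n$ on $I_n$ is then at most $(3h+o_P(1))w_n$. As $Y_n(u)=B_n(u)-u$, the limit $S$ is within $O(h)$ of the falling line. Let $h\to0$.
\end{proof}

A \emph{local limit} of $V$ is a strictly increasing $v:\mathbb R\to\mathbb R$ such that, for some $\tau_j\to\infty$ and $A_j>0$,
\begin{equation}\label{eq:local}
\big(V(\tau_j+t)-V(\tau_j)\big)/A_j\to v(t)
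\end{equation}
at the continuity points of $v$. We say $v$ has \emph{type} $\xi$ if it is a positive multiple of $e_\xi$. If $V$ is balanced, its increments over $[r+s,r+t]$ are comparable to $\Delta_1(r)$ for any fixed $s<t$. By Helly's theorem, every sequence $\tau_j\to\infty$ then has a subsequence satisfying \eqref{eq:local} with $A_j=\Delta_1(\tau_j)$.

Given \eqref{eq:local}, let $D=(v(-\infty),v(\infty))$ and let $H:D\to\mathbb R$ be the continuous inverse of $v$. Then $R(V(\tau_j)+A_jx)-\tau_j\to H(x)$ locally uniformly on $D$. A \emph{window} is an interval
\[
J=[x_0,x_1]=[v(t),v(t+L)],
\]
where $t$ and $t+L$ are continuity points of $v$. The interiors of the windows cover $D$, and any two windows are linked by a chain of overlapping ones. For a given window define
\begin{gather*}
g_z(x)=e^{H(x)}\Big(z+\int_x^{x_1}e^{-H}\Big)\quad(0<z<\infty),\qquad g_\infty=e^H,\\
z_0=\int_{x_1}^{v(\infty)}e^{-H}\in(0,\infty].
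\end{gather*}
If $z<\infty$ and $g_z$ is smooth on $J$, then so is $H$, and
\begin{equation}\label{eq:ode}
g_z'=H'g_z-1 .
\end{equation}

\begin{lemma}\label{lem:pic}
In this setting, let $n=n_j$ and $k=k_j\to\infty$ satisfy $\log(n/k)-\tau_j\to t$. Put
\[
Z_j=\frac{e^{\tau_j}}{nA_j}\int_{V(\tau_j)+A_jx_1}^\infty N(u)\,du .
\]
\begin{enumerate}[\upshape(a)]
\item Every subsequential limit in distribution of $Z_j$ takes values in $[z_0,\infty]$. Moreover $Z_j\toP z_0$ if $z_0=\infty$, or if
\begin{equation}\label{eq:ui}
\lim_{m\to\infty}\limsup_{j\to\infty}\frac{e^{\tau_j}}{A_j}\int_{V(\tau_j+m)}^\infty\bar F(u)\,du=0 .
\end{equation}
\item If $Z_j\toP z$ and $g_z$ is nonconstant on $J$, then $S_n\toP\fr{g_z}_J$. If $(S_n,Z_j)\Rightarrow(S,Z)$, then $S=\fr{g_Z}_J$ almost surely on the event that $g_Z$ is nonconstant on $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u=V(\tau_j)+A_jx$. In this coordinate the ends of $I_n$ converge in probability to those of $J$. Since $ne^{-\tau_j}\to\infty$, Chebyshev's inequality and monotonicity give $e^{\tau_j}N(u)/n\toP e^{-H(x)}$ locally uniformly on $D$. This proves the lower bound in (a). Under \eqref{eq:ui}, Markov's inequality controls the rest of the integral. With \eqref{eq:poly} we also get, uniformly on $I_n$,
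\[
\frac{Y_n(u)}{A_j}=(1+o_P(1))\,e^{H(x)}\Big(Z_j+\int_x^{x_1}e^{-H}+o_P(1)\Big).
\]
Divide by $1+Z_j$. Part (b) follows because the frame is continuous at nonconstant continuous functions.
\end{proof}

The quantity under the limits in \eqref{eq:ui} is at most $\sum_{i\ge m}e^{-i}\Delta_1(\tau_j+i)/A_j$. As a first consequence we get the analogue for pictures of the direct results in \cite{GR10}.

\begin{corollary}\label{cor:direct}
Let $F\in MDA(\xi)$ and let $k$ be intermediate. Then $S_n$ converges in probability to the falling line if $\xi<0$, to the rising line if $0<\xi\le1$, and to the power arc with index $\xi$ if $\xi>1$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:pic} along the levels $r_n$, with $v=e_\xi$ and $e^H=(1+\xi x)^{1/\xi}$. For $\xi\ge1$ we have $z_0=\infty$. For $\xi<1$, the relation $\Delta_1(r+1)/\Delta_1(r)\to e^\xi$ gives \eqref{eq:ui}, and $g_{z_0}(x)=(1+\xi x)/(1-\xi)$.
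\end{proof}

The next lemma says that a curve whose shape does not change as the window slides is an orbit of a one-parameter group. Such orbits are instances of the W-curves of Klein and Lie \cite{KL}.

\begin{lemma}\label{lem:slide}
Let $g$ be continuous and nonconstant on $D$. Suppose $\fr g_J$ is the same for all windows $J$ on which $g$ is nonconstant. Then $g$ is analytic. If it is not affine, its graph has a parametrization $(x(s),y(s))$, $s\in\mathbb R$, with
\[
x'(s)=c_1e^{\gamma s},\qquad y'(s)=c_2e^{\beta s},\qquad c_1>0,\ c_2\ne0,\ \beta\ne\gamma,
\]
in which every window has length $L$. In particular $H(x(s))-s$ is bounded.
\end{lemma}

\begin{proof}
Let $g$ be nonconstant on the window $J=[v(t),v(t+L)]$. Take windows $J_i$ with parameters $t_i\downarrow t$, and let $\phi_i$ be the increasing affine map of $J$ onto $J_i$. Then $\phi_i(x)>x$ on $J$. For large $i$, equality of frames gives affine maps $\chi_i$ with $g\circ\phi_i=\chi_i\circ g$ on $J$. Both $\phi_i$ and $\chi_i$ tend to the identity.

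Subtract $g$ from both sides, divide by the norm of $(\phi_i-\mathrm{id},\chi_i-\mathrm{id})$, and pass to a subsequence. In the sense of distributions,
\begin{equation}\label{eq:field}
p(x)g'(x)=q(g(x))
\end{equation}
inside $J$, where $p$ and $q$ are affine, not both zero, and $p\ge0$ on $J$. If $p$ were zero, $q$ would vanish on the range of $g$ and so be zero too. Hence $p>0$ inside $J$, and $g$ is analytic there. It is then nonconstant on every overlapping window. Repeating the argument, $g$ is analytic on $D$, and \eqref{eq:field} holds on $D$.

Suppose $g$ is not affine. With $\gamma=p'$ and $\beta=q'$, differentiation gives $pg''=(\beta-\gamma)g'$. Thus $\beta\ne\gamma$ and $p$ is a constant multiple of $g'/g''$. The function $p$ obtained from any other window is therefore proportional to this one, so $p>0$ on $D$.

Define $s$ by $ds=dx/p(x)$. Then $x'=p(x)$ and $y'=q(y)$, which gives the stated derivatives. If $\phi$ is the increasing affine map between two windows, differentiating $g\circ\phi=\chi\circ g$ twice gives $p\circ\phi=\phi'p$. So $\phi$ preserves $ds$, and all windows have the same length. Scale $(p,q)$ to make this length $L$. Finally choose $t$ so that $v$ is continuous on $t+L\mathbb Z$. The corresponding windows tile $D$, and both $s$ and $H$ increase by $L$ across each.
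\end{proof}

\begin{proposition}\label{prop:tri}
Let $k$ be regular and $S_n\Rightarrow S$. Then at least one of the following holds:
\begin{enumerate}[\upshape(i)]
\item $S$ is nonrandom and is a line;
\item for some $\xi>1$, $S$ is the power arc with index $\xi$, and $V$ is balanced and has a local limit of type $\xi$;
\item $F\in MDA(0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma \ref{lem:bal} we may assume $V$ is balanced. Since $k$ is regular, Lemma \ref{lem:pic} applies to every window of every local limit. We split into two cases by a selection in the spirit of P\'olya peaks \cite{DrS}.

\emph{Case 1.} There are $\tau_j\to\infty$ with $\Delta_1(\tau_j+i)>\frac12e^i\Delta_1(\tau_j)$ for $i=1,\dots,j$. A local limit along these levels has $\int_0^\infty e^{-t}dv(t)=\infty$, so $z_0=\infty$ for every window. Hence $S=\fr{e^H}_J$ for every window $J$, and Lemma \ref{lem:slide} applies to $g=e^H$.

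If $g$ is affine, (i) holds. Otherwise $y'(s)=c_2e^{\beta s}$ and $y(s)=e^{s+O(1)}$ on $\mathbb R$. This forces $y(s)=c_2e^s$, so $H(x(s))-s$ is constant and $v$ has type $\gamma\ne1$. Divergence of the integral gives $\gamma>1$, and (ii) holds with $\xi=\gamma$.

\emph{Case 2.} There is an $m$ such that, for every large $r$, some $i\in\{1,\dots,m\}$ has $\Delta_1(r+i)\le\frac12e^i\Delta_1(r)$. Iteration and \eqref{eq:upper} give
\[
e^{-i}\Delta_1(r+i)\le C2^{-i/m}\Delta_1(r),\qquad i\ge0 .
\]
So \eqref{eq:ui} holds for every local limit, and $Z_j\toP z_0$. The function
\[
g(x)=g_{z_0}(x)=e^{H(x)}\int_x^{v(\infty)}e^{-H}
\]
does not depend on the window. If it is constant for every local limit, then every local limit has type $0$ by \eqref{eq:ode}, and (iii) holds.

Otherwise fix a local limit with $g$ nonconstant. Then $S=\fr g_J$ whenever $g$ is nonconstant on $J$, so Lemma \ref{lem:slide} applies. It suffices to show that $g$ is affine. Suppose not. By \eqref{eq:ode}, $H$ is analytic, hence strictly increasing, and so $v$ is continuous. Every interval of parameter length $L$ is then a window. Therefore
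\[
\frac{d}{ds}H(x(s))=\frac{x'(s)+y'(s)}{y(s)}
\]
has period $L$ and mean $1$. Its explicit form shows that it has a limit, finite or not, as $s\to\infty$. So it equals $1$. Differentiating $y=x'+y'$ gives $(1-\beta)y'=\gamma x'$, and $\beta\ne\gamma$ forces $\gamma=0$. But then $H$ is affine on $D=\mathbb R$ and $g$ is constant, a contradiction.
\end{proof}

\subsection{Gumbel case}
Here the plot is flat to first order, so the frame magnifies whatever comes next. The relevant condition is
\begin{equation}\label{eq:second}
\frac{a(r+t)/a(r)-1}{\eta(r)}\to e_\rho(t),\qquad r\to\infty,\ t\in\mathbb R,
\end{equation}
for some $\rho\le0$ and some function $\eta$ of constant sign. Since
\[
V(r+t)-V(r)=\int_0^ta(r+s)\,ds-a(r+t)+a(r),
\]
it implies second order regular variation of the quantile function, in the sense of \cite{dHS}, with parameters $(0,\rho)$.

\begin{theorem}\label{thm:gumbel}
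Let $F\in MDA(0)$ be continuous and let $k$ be regular. Then $S_n$ converges in distribution in $C[0,1]$ if and only if one of the following holds.
\begin{enumerate}[\upshape(a)]
\item Condition \eqref{eq:second} holds and $\sqrt k\,\eta(r_n)\to\pm\infty$. The limit is $\fr{\pm e_\rho}_{[0,L]}$, which is a line when $\rho=0$.
\item Condition \eqref{eq:second} holds and $\sqrt k\,\eta(r_n)\to\lambda\in\mathbb R\setminus\{0\}$. The limit is $\fr{W(e^x)+\lambda e_\rho(x)}_{[0,L]}$.
\item For every $K>0$,
\[
\sqrt k\,\sup\Big\{\Big|\frac{a(r_n+t)}{a(r_n)}-1\Big|:-\frac K{\sqrt k}\le t\le L+\frac K{\sqrt k}\Big\}\to0 .
\]
The limit is $\fr{W(e^x)}_{[0,L]}$.
\end{enumerate}
The limit law determines the case and its parameters.
\end{theorem}

\begin{proof}
\emph{Step 1: the noise.} This step uses only that $k$ is intermediate. Put $a_n=a(r_n)$ and use the coordinate $x$ given by $u=V(r_n)+a_nx$. The functions $v_n(t)=(V(r_n+t)-V(r_n))/a_n$ tend to $t$ locally uniformly. Since $\Delta_1(r+1)/\Delta_1(r)\to1$, they satisfy $v_n(t)\le Ce^{t/4}$ for $t\ge0$. So $p_n(x)=(n/k)\bar F(u)$ tends to $e^{-x}$ and is $O(x^{-4})$ for $x\ge1$, uniformly in large $n$.

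Let $\alpha_n(x)=\sqrt k\,(N(u)/k-p_n(x))$. For iid uniform variables $U_i$, the process $k^{-1/2}(\#\{i\le n:U_i<sk/n\}-ks)$ converges weakly to a Brownian motion $B(s)$ on compact sets \cite[Theorem 9.1]{Res}. Hence $\alpha_n(x)\Rightarrow B(e^{-x})$ locally uniformly. Also $E|\alpha_n(x)|\le p_n(x)^{1/2}$, which controls the tail of the integral below. Thus, locally uniformly,
\begin{equation}\label{eq:clt}
\begin{split}
\sqrt k\,\frac{\hat M(u)-M(u)}{a_n}
&=\frac k{N(u)}\Big(\int_x^\infty\alpha_n-\frac{M(u)}{a_n}\alpha_n(x)\Big)\\
&\Rightarrow e^x\Big(\int_x^\infty B(e^{-y})\,dy-B(e^{-x})\Big).
\end{split}
\end{equation}
The limit equals $e^x\int_0^{e^{-x}}(-\log s-x-1)\,dB(s)$. Its covariance is $e^{\min(x,x')}$, so it has the law of $W(e^x)$. By \eqref{eq:poly} we may replace $\hat M$ by $Y_n$ on $I_n$. In the coordinate $x$ we therefore have $I_n\toP[0,L]$ and
\begin{equation}\label{eq:decomp}
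S_n=\fr{\psi_n+G_n}_{I_n},\qquad \psi_n(x)=\sqrt k\Big(\frac{M(u)}{a_n}-1\Big),\qquad G_n\Rightarrow W(e^x).
\end{equation}

Put $J_n^K=[v_n(-K/\sqrt k),v_n(L+K/\sqrt k)]$. By \eqref{eq:ends},
\begin{equation}\label{eq:fuzz}
\lim_{K\to\infty}\lim_{n\to\infty}P[I_n\subset J_n^K]=1,\qquad c_K:=\lim_{n\to\infty}P[I_n\supset J_n^K]>0 .
\end{equation}

\emph{Step 2: sufficiency.} Convergence in \eqref{eq:second} is automatically locally uniform \cite[Section 3.1]{BGT}. The function $M$ is affine across each jump of $V$, so uniform statements about $a(r_n+t)$ pass to $\psi_n$. In cases (a) and (b), $\psi_n/(\sqrt k\,\eta(r_n))\to e_\rho$ locally uniformly. In case (c), $\psi_n\to0$ uniformly on each $J_n^K$. The limits follow from \eqref{eq:decomp} and \eqref{eq:fuzz}.

\emph{Step 3: the drift converges.} Now assume $S_n\Rightarrow S$. Put $\sigma_n=1+\osc_{J_n^0}\psi_n$ and $f_n=\psi_n+G_n$, and write $\omega(\cdot,\delta)$ for the modulus of continuity on $I_n$. Fix $K$. By tightness there is a constant $C_K$ with the following property. For each $0<\zeta<1/4$ there is a $\delta>0$ such that, for large $n$, with probability above $1-c_K/2$,
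\[
\sup|G_n|\le C_K,\qquad \omega(G_n,\delta)\le\zeta,\qquad \omega(f_n,\delta)\le\zeta\osc_{I_n}f_n,
\]
and the ends of $I_n$ are within $\delta$ of those of $J_n^0$.

This event meets the event $I_n\supset J_n^K$. On the intersection,
\[
\osc_{I_n}f_n\le\sigma_n+2C_K+2\zeta\osc_{I_n}f_n .
\]
So the modulus of continuity of the nonrandom function $\psi_n$ on $J_n^K$ at $\delta$ is at most $2\zeta(\sigma_n+2C_K)+\zeta$. Thus $\psi_n/\sigma_n$ is asymptotically equicontinuous on $J_n^K$, and it vanishes at $0$.

Every subsequence therefore has a further one along which $\sigma_n\to\sigma\in[1,\infty]$ and $\psi_n/\sigma_n\to f\in C[0,L]$. The latter means that $\psi_n(x_n)/\sigma_n\to f(x)$ whenever $K$ is fixed, $x_n\in J_n^K$ and $x_n\to x$. Use \eqref{eq:decomp} and \eqref{eq:fuzz} again. If $\sigma=\infty$, then $S=\fr f_{[0,L]}$ is nonrandom. It determines $f$, because $f(0)=0$ and $\osc f=1$. If $\sigma<\infty$, then $S$ has the law of $\fr{W(e^x)+\sigma f(x)}_{[0,L]}$. With $\Phi$ the standard normal distribution function,
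\[
P[S(x/L)>S(0)]=\Phi\Big(\frac{\sigma f(x)}{\sqrt{e^x-1}}\Big),\qquad 0<x\le L .
\]
So $S$ is random, and its law determines $\sigma f$ and $\sigma=1+\osc(\sigma f)$. In both cases $(\sigma,f)$ is unique, and the whole sequence converges. If $f=0$, then $\sigma=1$ and (c) holds.

\emph{Step 4: the form of the drift.} Let $f\ne0$ and $b_n=a_n\sigma_n/\sqrt k$. Uniformly on $[0,L]$,
\begin{equation}\label{eq:bn}
\big(a(r_n+t)-a_n\big)/b_n\to f(t).
\end{equation}
Define $b(r)=b_n$ for the last $n$ with $r_n\le r$. Regularity of $k$ gives
\begin{equation}\label{eq:br}
\big(a(r+t)-a(r)\big)/b(r)\to f(t),\qquad 0\le t<L .
\end{equation}
For small $h>0$, $f$ is nonconstant on both $[0,L-h)$ and $[h,L)$. Comparing \eqref{eq:br} at $r$ and $r+h$ shows that $b(r+h)/b(r)\to c(h)\in(0,\infty)$ and
\[
f(t+h)-f(h)=c(h)f(t).
\]
The function $c$ is continuous and multiplicative, so $c(h)=e^{\rho h}$. By iteration, the limit in \eqref{eq:br} exists for all real $t$, and the last equation holds for all $t$ and $h$. For $\rho\ne0$, exchanging $t$ and $h$ gives $f=c_0e_\rho$. For $\rho=0$ the same follows from additivity and continuity. Here $c_0\ne0$.

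So \eqref{eq:second} holds with $\eta=c_0b/a$. Since $a(r+t)/a(r)\to1$, we have $\eta\to0$ and $\eta(r+1)/\eta(r)\to e^\rho$. Hence $\rho\le0$. Comparison with \eqref{eq:bn} gives $\sqrt k\,\eta(r_n)\sim c_0\sigma_n$, so (a) or (b) holds.
\end{proof}

All these limits occur. The exponential law satisfies (c). For the others, take $a(r)=1\mp e^{\rho r}$ if $\rho<0$, or $a(r)=r^{\pm1}$ if $\rho=0$, and define $V$ for large $r$ by $V'=a-a'$. Then $M(V(r))=a(r)$, and \eqref{eq:second} holds with $\eta=a'/a$. The choice $k\sim n/\log n$ gives (a). The choices $k\sim Cn^{2|\rho|/(1+2|\rho|)}$ for $\rho<0$ and $k\sim\lambda^2\log^2n$ for $\rho=0$ give (b) with any $\lambda\ne0$.

For the standard lognormal law, $\rho=0$ and $\eta(r)\sim(2r)^{-1/2}$. So along a regular sequence its picture tends to the rising line exactly when $k/\log n\to\infty$. For the normal law $\eta(r)\sim-1/(2r)$, and the falling line appears exactly when $k/\log^2n\to\infty$.

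\subsection{Fr\'echet case}

\begin{theorem}\label{thm:frechet}
Let $F$ be continuous, $k$ regular and $\xi>1$. Then $S_n$ converges in probability to the power arc with index $\xi$ if and only if $\bar F\in RV_{-1/\xi}$.
\end{theorem}

\begin{proof}
Sufficiency is in Corollary \ref{cor:direct}. Conversely, Theorem \ref{thm:gumbel} rules out $F\in MDA(0)$. By Proposition \ref{prop:tri}, $V$ is balanced and has a local limit of type $\xi$. We must show that it has no other type of local limit.

Put $\alpha=1/\xi$, and take any local limit $v$ and any window $J=[x_0,x_1]$. By Lemma \ref{lem:pic} there is a $z\in(0,\infty]$ such that, on $J$, either $g_z$ is constant or
\begin{equation}\label{eq:arc}
g_z(x)=c_1+c_2(x-x_*)^\alpha,\qquad c_2>0,\qquad x_1-x_*=e^{\xi L}(x_0-x_*).
\end{equation}
This leaves three kinds of window.
\begin{enumerate}[(1)]
\item If $g_z$ is constant, then $z<\infty$ and $H'$ is constant by \eqref{eq:ode}.
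\item If \eqref{eq:arc} holds with $z=\infty$, then $H(x_1)=H(x_0)+L$ forces $c_1=0$. So $H'=\alpha/(x-x_*)$.
\item If \eqref{eq:arc} holds with $z<\infty$, then $H'=(1+g_z')/g_z$.
\end{enumerate}
In each case the formula extends $H$ analytically from $J$ to $[x_0,\infty)$. The extension grows like a positive multiple of $x$, $\log x$ or $x^{1-\alpha}$, respectively. Overlapping windows give the same extension, so all windows of $v$ are of one kind.

Suppose it is the third. The functions \eqref{eq:arc} of two overlapping windows solve the same equation \eqref{eq:ode} on a half-line. They thus differ by a multiple of $e^H$, and comparison of growth shows that the multiple is zero. So $x_*$ is common to all windows, and $v(t+L)-x_*=e^{\xi L}(v(t)-x_*)$. This gives $v(\infty)=\infty$ and $H(x)=O(\log x)$, a contradiction. Every local limit therefore has type $0$ or type $\xi$.

It follows that $\kappa(r)=\Delta_1(r+1)/\Delta_1(r)$ has no limit points other than $1$ and $e^\xi$, and that $\sup_{0\le s\le1}|\kappa(r+s)-\kappa(r)|\to0$. So $\kappa$ converges. As type $\xi$ does occur, it is the only type, and $F\in MDA(\xi)$.
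\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:types}]
The list follows from Proposition \ref{prop:tri} and Theorem \ref{thm:gumbel}. The proposition also gives $F\in MDA(0)$ in cases (III) and (IV), and Theorem \ref{thm:frechet} covers case (II). Each limit occurs by Corollary \ref{cor:direct} and the examples after Theorem \ref{thm:gumbel}.
\end{proof}

\section{What does a straight picture imply?}\label{sec:lines}
For $F$ in a domain of attraction and regular $k$, Corollary \ref{cor:direct} and Theorem \ref{thm:gumbel} say exactly when the limit is a line. We now drop the assumption of a domain of attraction.

Suppose $n_j$ is strictly increasing, $k_j\to\infty$ and $k_j/n_j\to0$. Then the pairs $(n_j,k_j)$ are part of an intermediate sequence. So a hypothesis on every intermediate sequence allows us to take $k_j$ very large or very small at given levels $\tau_j$. Small values exclude exponential stretches of the tail.

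\begin{lemma}\label{lem:slow}
Suppose $(V(\tau_j+t)-V(\tau_j))/A_j\to t$ for all $t\ge0$, where $\tau_j\to\infty$. Then along some intermediate sequence $S_n$ converges to neither line.
\end{lemma}

\begin{proof}
Let $k_j\to\infty$ so slowly that the error in this limit is at most $1/k_j$ for $0\le t\le2\log k_j$. Put $n_j=\lceil k_je^{\tau_j+1}\rceil$, and pass to a subsequence on which $n_j$ increases strictly. With probability tending to one, $E_{(i)}-\tau_j\in[0,2\log k_j]$ for all $i\le k_j$. The values $\hat M(X_{(i)})/A_j$ then differ by at most $2/k_j$ from those computed from the exponential sample. Applying \eqref{eq:clt} to that sample gives $P[S_{n_j}(1)>S_{n_j}(0)]\to1/2$.
\end{proof}

\subsection{Rising case}
Write $F_u(x)=P[X-u\le x\mid X>u]$.

\begin{theorem}\label{thm:rise}
Let $F$ be continuous.
\begin{enumerate}[\upshape(a)]
\item If $S_n$ converges in probability to the rising line along one regular sequence, then
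\[
\inf_{0\le\xi\le1,\ \beta>0}\ \sup_{x\ge0}|F_u(x)-G_{\xi,\beta}(x)|\to0,\qquad u\uparrow x_F .
\]
\item It converges to the rising line along every intermediate sequence if and only if either $\bar F\in RV_{-1}$, or
\begin{equation}\label{eq:rise}
x_F=\infty,\quad EX^+<\infty,\quad M\in RV_1,\quad \liminf_{u\to\infty}M(u)/u>0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma \ref{lem:bal}, $V$ is balanced. On each window of each local limit, Lemma \ref{lem:pic} gives a $z$ for which $g_z$ is affine and nondecreasing. If $z=\infty$, then $1/H'$ is affine with slope $1$. If $z<\infty$ and $g_z$ has slope $\theta$, then $1/H'$ is affine with slope $\theta/(1+\theta)$, by \eqref{eq:ode}. Overlapping windows give the same affine function. So every local limit has some type $\xi\in[0,1]$.

Given $u_j\uparrow x_F$, take $\tau_j=R(u_j)$ and pass to a subsequence satisfying \eqref{eq:local}. Since $V(\tau_j)\le u_j\le V(\tau_j+)$ and $v$ is continuous, $u_j-V(\tau_j)=o(A_j)$. Hence $F_{u_j}(A_jx)$ converges to a GPD with shape $\xi$. The limit is continuous, so convergence is uniform.

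(b) \emph{Necessity.} Lemma \ref{lem:slow} excludes type $0$, so $\liminf\Delta_1(r+1)/\Delta_1(r)>1$ and $x_F=\infty$. Along a local limit of type $\xi$, dominated convergence gives $V(\tau_j)/\Delta_1(\tau_j)\to\sum_{i\ge1}e^{-\xi i}$. Hence $V(\tau_j+t)/V(\tau_j)\to e^{\xi t}$. Every sequence $u_j\to\infty$ thus has a subsequence along which
\begin{equation}\label{eq:par}
\bar F(xu_j)/\bar F(u_j)\to x^{-1/\xi},\qquad x>0,
\end{equation}
for some $\xi\in(0,1]$. If $\xi$ is always $1$, then $\bar F\in RV_{-1}$.

Otherwise consider any sequence in \eqref{eq:par} with $\xi<1$, and put $\tau_j=R(u_j)$. Now $e^H$ is not affine, so $g_z$ is affine only for $z=z_0$. By Lemma \ref{lem:pic}, $Z_j\toP z_0$ for $k_j=\lceil n_je^{-\tau_j}\rceil$, however fast $n_j$ grows. The expectation $EZ_j$ does not depend on $n_j$. By the law of large numbers, we can take $n_j$ so large that $Z_j-EZ_j\toP0$ if $EX^+<\infty$, and $Z_j\toP\infty$ otherwise. Hence $EX^+<\infty$ and $EZ_j\to z_0$. With \eqref{eq:par} this gives
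\[
M(xu_j)/u_j\to x\xi/(1-\xi),\qquad x>0 .
\]
Along a sequence with $\xi=1$, Fatou's lemma gives $M(u_j)/u_j\to\infty$. Then $\int_{xu_j}^\infty\bar F\sim\int_{u_j}^\infty\bar F$, and again $M(xu_j)/M(u_j)\to x$. This proves \eqref{eq:rise}.

\emph{Sufficiency.} The case $\bar F\in RV_{-1}$ is in Corollary \ref{cor:direct}. Assume \eqref{eq:rise} and put $u_j=V(r_{n_j})$, along any subsequence for which $M(u_j)/u_j\to c\in(0,\infty]$. By \eqref{eq:inv}, relation \eqref{eq:par} holds with $1/\xi=1+1/c$. If $c=\infty$, then $z_0=\infty$ and $e^H$ is affine. If $c<\infty$, then
\[
\int_1^\infty\frac{\bar F(xu_j)}{\bar F(u_j)}\,dx\to c=\int_1^\infty x^{-1/\xi}dx .
\]
This gives \eqref{eq:ui}, and $g_{z_0}$ is affine with slope $c$. In both cases Lemma \ref{lem:pic} yields the rising line.
\end{proof}

For an example in no domain of attraction, let
\[
\log V(r)=\int_0^r\xi(s)\,ds,\qquad \xi(s)=\tfrac12+\tfrac14\sin\log(1+s).
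\]
Dominated convergence gives $a(r)/V(r)=\xi(r)/(1-\xi(r))+o(1)$, so \eqref{eq:rise} holds. Yet $V$ has local limits of every type in $[1/4,3/4]$.

\subsection{Falling case}

\begin{theorem}\label{thm:fall}
Let $F$ be continuous. Then $S_n$ converges in probability to the falling line along every intermediate sequence if and only if $x_F<\infty$ and, as $u\uparrow x_F$ through the support of $F$,
\begin{equation}\label{eq:fall}
\frac{M(u+x(x_F-u))}{M(u)}\to1-x\quad(0<x<1),\qquad \liminf\frac{M(u)}{x_F-u}>0 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Given $X_{(k)}=u$, the excesses of the $k-1$ larger observations form an ordered iid sample from $F_u$. It is enough to prove conditional convergence along any nonrandom sequence of values $u\to x_F$ in the support. Map $[u,x_F]$ affinely onto $[0,1]$, and pass to a subsequence with $M(u)/(x_F-u)\to c\in(0,1]$.

The rescaled ME function tends to $c(1-x)$. Convergence is uniform because $y+M(y)$ is monotone. By \eqref{eq:inv} the rescaled tail tends to $(1-x)^{1/c-1}$ on $[0,1)$. The empirical tail does the same in probability.

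If $c<1$, the right end of $I_n$ tends to $1-\epsilon^{c/(1-c)}$, and the rescaled $Y_n$ tends to $c(1-x)$ uniformly on $I_n$. If $c=1$, both the right end of $I_n$ and the mean of the rescaled excesses tend to $1$. The rescaled $B_n$ lies between that mean and $1$, so the rescaled $Y_n$ tends to $1-x$. In either case the limit is the falling line.

\emph{Necessity.} Let $\mathcal C$ be the set of $r>0$ such that $V$ is continuous at $r+iL/2$ for every integer $i\ge0$. Its complement is countable. Put $J(r)=[V(r),V(r+L)]$. Fix $r\in\mathcal C$, take $k=\lceil ne^{-r}\rceil$, and let $n\to\infty$, so that $I_n\to J(r)$. If $EX^+=\infty$, the law of large numbers gives $S_n\to\fr{1/\bar F}_{J(r)}$, a nondecreasing function. A diagonal choice with $r\to\infty$ contradicts the hypothesis.

So $EX^+<\infty$, and $Y_n-M\to0$ uniformly on $I_n$ for fixed $r$. The same diagonal choice shows that $\fr M_{J(r)}$ tends to the falling line as $r\to\infty$ through those $r\in\mathcal C$ for which $M$ is nonconstant on $J(r)$. Let $\theta(r)=(a(r+L)-a(r))/\Delta_L(r)$. Since $\Delta_L(r)\le a(r)/\epsilon$, we obtain $-1\le\theta(r)\le0$ for large $r\in\mathcal C$, and
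\begin{equation}\label{eq:chord}
\sup_{u\in J(r)}\big|M(u)-a(r)-\theta(r)(u-V(r))\big|=o(a(r)).
\end{equation}

Take $\tau_j\to\infty$ in $\mathcal C$ with $\theta(\tau_j)\to\theta$. Measure abscissas from $V(\tau_j)$, and use $a(\tau_j)$ as the unit on both axes. By \eqref{eq:chord}, $M=1+\theta x+o(1)$ on $J(\tau_j)$. On any part of this interval where $1+\theta x$ stays away from zero, \eqref{eq:inv} gives
\begin{equation}\label{eq:haz}
R-\tau_j=(1+\theta)\int_0^x\frac{dy}{1+\theta y}+o(1).
\end{equation}

Suppose $\theta>-1$. The right side of \eqref{eq:haz} passes $L$ before $1+\theta x$ vanishes. Inverting, \eqref{eq:local} holds for $0\le t\le L$, with
\[
A_j=a(\tau_j),\qquad v=e_\xi/(1+\theta),\qquad \xi=\theta/(1+\theta).
\]
The intervals $J(\tau_j)$ and $J(\tau_j+L/2)$ thus overlap in an interval of positive limiting length. By \eqref{eq:chord}, $\theta(\tau_j+L/2)\to\theta$. Induction gives \eqref{eq:local} for all $t\ge0$, and $M\to1+\theta x$ locally uniformly on $[0,v(\infty))$.

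Lemma \ref{lem:slow} now excludes $\theta=0$. So $\theta(r)\le-c<0$ for large $r\in\mathcal C$, that is, $c\Delta_L(r)\le a(r)-a(r+L)$. Summing over $r,r+L,r+2L,\dots$ gives
\begin{equation}\label{eq:end}
x_F-V(r)\le a(r)/c .
\end{equation}
This proves $x_F<\infty$ and the second part of \eqref{eq:fall} along $V(\mathcal C)$.

Return to the sequence $\tau_j$. If $\theta>-1$, then $v(\infty)=-1/\theta$. Applying \eqref{eq:end} at $\tau_j+iL$ with $i$ large shows that the rescaled endpoint tends to $-1/\theta$. If $\theta=-1$, then \eqref{eq:haz} and $M\ge0$ force the right end of $J(\tau_j)$ to tend to $1$. So $a(\tau_j+L)=o(a(\tau_j))$, and by \eqref{eq:end} the rescaled endpoint tends to $1$. In both cases $M\to1+\theta x$ on $[0,-1/\theta)$, which is the first part of \eqref{eq:fall} along $V(\mathcal C)$. Finally, $V(\mathcal C)$ is dense in the support of $F$, and $M$ is continuous below $x_F$.
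\end{proof}

Theorem \ref{thm:rise}(a) has no counterpart for the falling line. Let
\[
\bar F(x)=\frac1{1-\log(1-x)},\qquad 0\le x<1 .
\]
Karamata's theorem gives $M(u)\sim1-u$, so the picture tends to the falling line along every intermediate sequence. Nevertheless
\[
\liminf_{u\uparrow1}\ \inf_{\xi\in\mathbb R,\ \beta>0}\ \sup_{x\ge0}|F_u(x)-G_{\xi,\beta}(x)|>0 .
\]
To see this, suppose some GPDs are within $o(1)$ of $F_u$ along $u=V(\tau_j)$, and let $q_i$ be their upper $e^{-i}$ quantiles. Then $u+q_i=V(\tau_j+i+o(1))$ for $i=1,\dots,4$. Since $V(r)=1-\exp(1-e^r)$,
\[
\log(q_{i+1}-q_i)=-(1+o(1))e^{\tau_j+i},\qquad i=1,2,3 .
\]
For a GPD these three logarithms form an arithmetic progression. That is impossible here, because $e+e^3\ne2e^2$.

\end{document}
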